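# Quadratic mean-field interactions in negative curvature: Uniqueness, concentration and phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study McKean–Vlasov particles on a Hadamard manifold when the confinement and the interaction are both multiples of the squared distance. Existing long-time estimates require either weak interaction or enough convexity to outweigh the negative Ricci curvature. We show that neither is needed on real hyperbolic spaces or on the symmetric spaces of complex Lie groups, such as the positive definite Hermitian matrices. For all strengths of the potentials, the equilibrium is unique and exponentially attracting, and the empirical measure satisfies a Gaussian $W_1$ concentration estimate whose constants do not depend on time. On the spaces of complex type, the proof rests on Hörmander's $L^2$ estimate, which carries no Ricci term. Curvature bounds cannot explain these results: on surfaces with curvature pinched arbitrarily close to $-1$, the same model can have many equilibria, and propagation of chaos then fails to be uniform in time.

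## 1. Introduction

In Euclidean space, a mean-field diffusion with uniformly convex confinement and convex interaction has a single equilibrium. Its particle approximation does not deteriorate with time; see [Ma, CMV] and [BGV, Theorem 2.12]. On a manifold with $\operatorname{Ric}\ge Kg$ and $K<0$, the entropy is only $K$-convex along Wasserstein geodesics, and the Euclidean arguments lose $|K|$. Junné [J, Theorem 2.20] recently proved concentration of the empirical measure in this setting, with constants depending on the time horizon. The model example there is the squared distance on a Hadamard manifold,

$$
V(x)=\frac\beta2\,d^2(o,x),\qquad W(x,y)=\frac\ell2\,d^2(x,y),\qquad \beta,\ell>0, \tag{1.1}
$$

with $\beta=\ell$. For these potentials the parallel coupling of [J, Proposition 4.6] contracts at rate $\beta-|K|$.

We ask what happens when this rate is negative: can curvature alone cause a phase transition for the convex potentials (1.1)? It cannot on real hyperbolic spaces or on symmetric spaces of complex type, however small $\beta$ is. It can on surfaces whose curvature is arbitrarily close to constant.

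### 1.1. Related literature

Time-uniform propagation of chaos on manifolds was obtained by Arnaudon–Del Moral [AD] under a dissipativity condition involving the Ricci curvature. Chae–Cho–Jang–Yang [CCJY] obtained it for small, globally Lipschitz interaction forces, which excludes (1.1) on hyperbolic space. Fetecau–Park [FP] and Carrillo–Fetecau–Park [CFP] studied the existence of free energy minimizers in negative curvature. On hyperbolic space, [CFP] reduces the minimization to radial densities by rearrangement. The dynamics requires control of all critical points. For the relation between phase transitions and time-uniform chaos, see [DGPS].

Our use of complex analysis comes from Berndtsson's complex Prékopa theorem [Be] and from Cordero-Erausquin's approach to it through Hörmander's estimate [Co]. The closest work is that of Berman–Berndtsson [BB, Section 2], who derive a Prékopa-type inequality on the same symmetric spaces. Lemma 3.2 below is a variance form of their idea. Chafaï [Ch] recently applied Hörmander's estimate to the Ginibre gas. The new step here is to turn such an inequality into stability of *every* equilibrium, from which uniqueness follows.

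On real hyperbolic spaces we use moving planes in integral form, as in Chen–Li–Ou [CLO]. The passage from linear stability to time-uniform estimates follows a principle developed on the torus by Delarue–Tse [DT]. We prove the version needed for concentration on a noncompact manifold.

### 1.2. Organization

Section 2 contains the setting and the results. Section 3 proves the statements about equilibria, including the counterexample. Section 4 derives concentration from the linearized equation, using a global attraction lemma proved in Appendix A.

## 2. Definitions and main results

### 2.1. The particle system and its equilibria

Let $(M,g)$ be a Hadamard manifold of dimension $m\ge2$ with $\operatorname{Ric}\ge Kg$, $K\le0$, and let $V,W$ be given by (1.1). Set $r=d(o,\cdot)$, $\Lambda=\beta+\ell$ and $\omega=\sqrt{|K|(m-1)}$. The particles solve

$$
dX^i_t=\sqrt2\,dB^{i,M}_t-\nabla V(X^i_t)\,dt-\frac1N\sum_{j=1}^N\nabla_xW(X^i_t,X^j_t)\,dt, \tag{2.1}
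$$

with independent Brownian motions on $M$, and $\widehat\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$ is their empirical measure. For $\nu\in\mathcal P_2(M)$, write

$$
U_\nu=V+W*\nu,\qquad W*\nu=\int W(\cdot,y)\,d\nu(y),\qquad L_\nu=\Delta-\nabla U_\nu\cdot\nabla .
$$

By [J, Proposition 4.1], each $\mu_0\in\mathcal P_2(M)$ starts a unique continuous curve $\mu_t=S_t\mu_0$ in $\mathcal P_2(M)$ that is the law of a nonexplosive diffusion with generator $L_{\mu_t}$. This is the mean-field limit of (2.1).

The comparison theorems give (see [J, Sections 4.2 and 4.4])

$$
\operatorname{Hess}U_\nu\ge\Lambda g,\qquad |\nabla_xW(x,y)-\nabla_xW(x,z)|\le\ell\, d(y,z), \tag{2.2}
$$

$$
L_\nu r^2\le2m+2\omega r-2\Lambda r^2+2\ell r\int r\,d\nu . \tag{2.3}
$$

In particular, $|\nabla U_\nu-\nabla U_{\nu'}|\le\ell\,W_1(\nu,\nu')$, where $W_1$ is the Wasserstein distance.

**Definition 2.1 (Stable equilibrium).** An *equilibrium* is a measure $\mu\in\mathcal P_2(M)$ proportional to $e^{-U_\mu}\mathrm{Vol}$. On the space $L^2_0(\mu)$ of mean-zero functions, let
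$$
\mathcal K_\mu h=-W*(h\mu)+\int W*(h\mu)\,d\mu .
$$
The equilibrium is *stable* if every eigenvalue of $\mathcal K_\mu$ is less than $1$.

An equilibrium has Gaussian tails, so $\mathcal K_\mu$ is a symmetric Hilbert–Schmidt operator. It is invariant for $L_\mu$, hence fixed by $S_t$. Stability means positivity of the second variation of the free energy

$$
\mathcal F(\nu)=\int\log\frac{d\nu}{d\mathrm{Vol}}\,d\nu+\int V\,d\nu+\frac12\iint W\,d\nu\,d\nu .
$$

Up to a constant, the first two terms are a relative entropy. The last is nonnegative and weakly lower semicontinuous, so $\mathcal F$ has a minimizer. Varying along linear interpolations and using the Gibbs variational principle shows that every minimizer is an equilibrium.

### 2.2. Geometric setting

**Definition 2.2 (The class $\mathscr S$).** Let $G$ be the complexification of a compact connected Lie group $G_0$, with Lie algebra $\mathfrak g=\mathfrak g_0\oplus\mathfrak p$, where $\mathfrak p=i\mathfrak g_0$. An $\operatorname{Ad}(G_0)$-invariant inner product on $\mathfrak p$ makes $G/G_0$ a symmetric Hadamard manifold, which we call *of complex type*. The class $\mathscr S$ consists of the finite products of such spaces and of real hyperbolic spaces of any dimension and any constant negative curvature.

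Euclidean spaces are of complex type. So is the space $GL_n(\mathbb C)/U(n)$ of positive definite Hermitian matrices with its affine-invariant metric.

On any symmetric Hadamard manifold, the Jacobi equation gives

$$
\operatorname{Hess}_x\tfrac12d^2(x,y)=\varphi(\operatorname{ad}H)\big|_{T_xM},\qquad H=-\log_xy,\quad\varphi(a)=a\coth a, \tag{2.4}
$$

where $\operatorname{ad}H$ is a symmetric operator depending linearly on $H$. We use two consequences.

First, $\varphi$ is holomorphic with linear growth in a strip around $\mathbb R$, and the curvature tensor is parallel. Differentiating (2.4) therefore shows that all $x$-derivatives of $W$ grow at most polynomially in $d(x,y)$. For an equilibrium $\mu$, it follows that $U_\mu$ and the eigenfunctions of $\mathcal K_\mu$ with nonzero eigenvalue are smooth. These eigenfunctions are also Lipschitz, by (2.2).

Second, $|\varphi'|\le1$, so $A\mapsto\varphi(A)$ is $1$-Lipschitz on symmetric matrices for the Hilbert–Schmidt norm. Since $\log_x$ is $1$-Lipschitz,

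$$
|\operatorname{Hess}U_\nu-\operatorname{Hess}U_{\nu'}|\le C\,W_1(\nu,\nu'). \tag{2.5}
$$

### 2.3. Uniqueness and concentration at all times

**Theorem 2.3 (Absence of phase transition).** *Let $M\in\mathscr S$. For all $\beta,\ell>0$ there is exactly one equilibrium $\mu_*$, and it is stable.*

**Theorem 2.4 (Concentration with time-independent constants).** *Let $M\in\mathscr S$, $\beta,\ell>0$ and $m'>m$. Suppose that the initial positions in (2.1) are independent with law $\mu_0$, where $\int e^{\alpha_0r^2}d\mu_0<\infty$ for some $\alpha_0>0$. There are $C,c,N_0>0$ such that $W_1(\mu_t,\mu_*)\le Ce^{-ct}$ and*

$$
\mathbb P\Big(\sup_{s\le t\le s+T}W_1(\widehat\mu^N_t,\mu_t)>\varepsilon\Big)\le C(1+T)\,e^{-cN\varepsilon^2} \tag{2.6}
$$

*for all $s,T\ge0$, $0<\varepsilon<1$ and $N\ge N_0\varepsilon^{-m'}$.*

**Remark 2.5 (Scope).** In [J, Theorem 2.20], the constants depend on the time horizon and the sample size must be at least of order $\varepsilon^{-(m'+2)}$. The exponent $m'$ above cannot be taken below $m$, since any measure with $N$ atoms is at distance at least $cN^{-1/m}$ from $\mu_*$. On the other hand, [J] treats general potentials and $W_p$ for $p\le2$, and our constants are not explicit. We do not know whether Theorem 2.3 holds on the remaining symmetric spaces, such as complex hyperbolic spaces.

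On spaces of complex type, the method also gives an explicit inequality for the invariant measure of (2.1),
$$
\pi_N\propto\exp\Big(-\sum_iV(x_i)-\frac1{2N}\sum_{i,j}W(x_i,x_j)\Big)\mathrm{Vol}^{\otimes N}.
$$

**Proposition 2.6 (A variance bound independent of $N$ and $\ell$).** *Let $M$ be of complex type, with sectional curvature at least $-\kappa^2$. For every real $f\in C^1(M^N)\cap L^2(\pi_N)$,*
$$
\operatorname{Var}_{\pi_N}(f)\le\frac1\beta\sum_{i=1}^N\int\frac{\sinh(2\kappa r(x_i))}{2\kappa r(x_i)}\,|\nabla_if|^2\,d\pi_N .
$$

### 2.4. Phase transitions under pinched curvature

**Theorem 2.7 (Failure on almost hyperbolic surfaces).** *Let $a>1$. For every sufficiently large prime $q$, there are a Hadamard surface $M$ with curvature in $[-a^2,-1]$, a point $o\in M$ and $\beta=\ell>0$ such that $\mathcal F$ has at least $q$ minimizers. If $\mu_0$ is any minimizer, there is $\varepsilon_0>0$ such that*
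$$
\liminf_{t\to\infty}\mathbb P\big(W_1(\widehat\mu^N_t,\mu_t)>\varepsilon_0\big)\ge1-\frac1q\qquad\text{for every }N\ge1 .
$$

## 3. Proofs for equilibria

We show that every equilibrium is stable, first on spaces of complex type and then on hyperbolic spaces. Uniqueness follows by continuation from $\ell=0$.

### 3.1. Spaces of complex type

Let $M=G/G_0$ and $o=G_0$. We regard functions and densities on $M$ as right-$G_0$-invariant functions and densities on $G$. Haar measure projects to a multiple of $\mathrm{Vol}$. For $x\in G$ and $Z\in\mathfrak g$, define
$$
Zf=\partial_zf(xe^{zZ}),\qquad\bar Zf=\partial_{\bar z}f(xe^{zZ}),\qquad\mathcal L_f(Z)=\partial_z\partial_{\bar z}f(xe^{zZ})\qquad\text{at }z=0 .
$$
Thus $\mathcal L_f$ is the Levi form, and $f$ is plurisubharmonic when $\mathcal L_f\ge0$. Extend the inner product of $\mathfrak p$ to a Hermitian product on $\mathfrak g$. Then $\operatorname{ad}H$ is self-adjoint for $H\in\mathfrak p$.

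The squared distance is known to be strictly plurisubharmonic on $G$ [AL]. We need the exact formula.

**Lemma 3.1 (Levi form of the squared distance).** *Let $f=\frac12d^2(\cdot,y)$. Let $H\in\mathfrak p$ be its gradient at $xo$, translated to $o$ by $x^{-1}$, and let $A=\operatorname{ad}H$. Then, at $x$,*
$$
\mathcal L_f(Z)=\frac14\Big\langle\frac{2A}{1-e^{-2A}}Z,Z\Big\rangle\ge\frac14e^{-2\|A\|}|Z|^2 .
$$
*Moreover, $W$ is plurisubharmonic on $G\times G$.*

*Proof.* By left translation we may take $x$ to be the identity. Write $Z=X+iY$ with $X,Y\in\mathfrak p$. Since $e^{isY}$ fixes $o$, the Baker–Campbell–Hausdorff formula gives
$$
e^{sZ}o=\exp\big(sX-\tfrac{s^2}2\,i[X,Y]+O(s^3)\big)o .
$$
Apply this also to $iZ=-Y+iX$ and add the second derivatives of $f$ along the two curves:
$$
4\mathcal L_f(Z)=\operatorname{Hess}f(X,X)+\operatorname{Hess}f(Y,Y)-2\langle H,i[X,Y]\rangle .
$$
The first two terms sum to $\langle\varphi(A)Z,Z\rangle$ by (2.4). The last equals $\langle AZ,Z\rangle$ by invariance of the inner product. It remains to note that $a\coth a+a=2a/(1-e^{-2a})\ge e^{-2|a|}$.

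Finally, $W(xo,yo)=\frac\ell2r^2(x^{-1}yo)$, and $(x,y)\mapsto x^{-1}y$ is holomorphic. ∎

**Lemma 3.2 (Variance inequality without a Ricci term).** *Let $U\in C^\infty(M)$ be strictly plurisubharmonic on $G$, and let $\mu\propto e^{-U}\mathrm{Vol}$ be a probability measure. For every complex-valued $f\in C^1(M)\cap L^2(\mu)$,*
$$
\operatorname{Var}_\mu(f)\le\int|\bar\partial f|_U^2\,d\mu,\qquad|\bar\partial f|^2_U:=\sup_{Z\ne0}\frac{|\bar Zf|^2}{\mathcal L_U(Z)} .
$$

*Proof.* We use Hörmander's estimate in the following form [De, Théorème 4.1]. Let a Stein manifold carry a nowhere vanishing holomorphic volume form $\Omega$ and a smooth strictly plurisubharmonic function $U$. Then every $\bar\partial$-closed $(0,1)$-form $\theta$ equals $\bar\partial u$ for some $u$ with
$$
\int|u|^2e^{-U}|\Omega|^2\le\int|\theta|_U^2\,e^{-U}|\Omega|^2,
$$
provided the right side is finite.

The group $G$ is Stein, and $|\Omega|^2$ is a Haar measure when $\Omega$ is left-invariant. Take $\theta=\bar\partial f$. Right translations by $G_0$ are biholomorphic and preserve $f$ and $\mu$. Averaging over them, we may assume that $u$ is right-$G_0$-invariant. Then $f-u$ is holomorphic and constant on the real form $G_0$, hence constant on $G$. Thus $\operatorname{Var}_\mu(f)\le\int|u|^2d\mu$. ∎

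**Proposition 3.3 (Stability in complex type).** *If $M$ is of complex type, then $\|\mathcal K_\mu\|<1$ for every equilibrium $\mu$.*

*Proof.* Put $U=U_\mu$. By Lemma 3.1, $\mathcal L_U=\mathcal L_V+\mathcal L_{W*\mu}$, with $\mathcal L_{W*\mu}\ge0$ and $\mathcal L_V(Z)\ge ce^{-Cr}|Z|^2$.

Let $\mathcal K_\mu h=\lambda h$, with $h\neq0$ real and $\lambda\ne0$. Let $\alpha:G\to\mathfrak g$ be dual to $\partial h$ with respect to $\mathcal L_U$, so that
$$
\alpha h=\mathcal L_U(\alpha)=|\bar\partial h|_U^2 .
$$
Since $h$ is Lipschitz, $|\alpha|\le Ce^{Cr}$. The Gaussian tails of $\mu$ therefore justify all integrals below. Set
$$
Q=\int\mathcal L_U(\alpha)\,d\mu>0,\qquad v(y)=\int\alpha_xW(x,y)\,d\mu(x),
$$
where $\alpha_x$ differentiates in $x$. The function $v$ is a complex-valued Lipschitz $C^1$ function on $M$.

Applying $\alpha$ to the eigenvalue equation and integrating gives $\lambda Q=-\int vh\,d\mu$. Lemma 3.2 gives $\operatorname{Var}_\mu(h)\le Q$, so

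$$
\lambda^2Q\le\operatorname{Var}_\mu(v). \tag{3.1}
$$

The Levi form of $W$ on $G\times G$ is nonnegative. Its mixed entries thus satisfy
$$
|\bar Z_y\alpha_xW|^2\le\mathcal L_{W(\cdot,y)}(\alpha(x))\,\mathcal L_{W(x,\cdot)}(Z).
$$
By the Cauchy–Schwarz inequality in $x$,
$$
|\bar Zv(y)|^2\le\mathcal L_{W*\mu}(Z)\int\mathcal L_{W(\cdot,y)}(\alpha)\,d\mu\le\mathcal L_U(Z)\int\mathcal L_{W(\cdot,y)}(\alpha)\,d\mu .
$$
A second application of Lemma 3.2 now yields
$$
\operatorname{Var}_\mu(v)\le\int\mathcal L_{W*\mu}(\alpha)\,d\mu=Q-\int\mathcal L_V(\alpha)\,d\mu<Q .
$$
With (3.1), this gives $|\lambda|<1$. ∎

*Proof of Proposition 2.6.* Apply Lemma 3.2 on $G^N$ and discard the nonnegative Levi form of the interaction. By Lemma 3.1, with $A_i$ the operator associated with $x_i$ and $y=o$, the $i$-th coordinate contributes
$$
\frac1\beta\Big\langle\frac{1-e^{-2A_i}}{2A_i}\nabla_if,\nabla_if\Big\rangle .
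$$
Odd powers of $A_i$ are self-adjoint and map $\mathfrak p$ to $i\mathfrak p$, so they contribute zero. The even part of $(1-e^{-2a})/(2a)$ is $\sinh(2a)/(2a)$, and $\|A_i\|\le\kappa r(x_i)$. ∎

### 3.2. Real hyperbolic spaces

**Proposition 3.4 (Stability on hyperbolic space).** *On a real hyperbolic space, every equilibrium $\mu$ is radial about $o$ and stable.*

*Proof.* Rescaling only changes $\beta$ and $\ell$, so we take curvature $-1$. We use the hyperboloid model, in which $\langle x,y\rangle=-\cosh d(x,y)$. Write $U=U_\mu$ and $\mu=\rho\,\mathrm{Vol}$.

A unit spacelike vector $e$ defines the half-space $\Omega=\{\langle x,e\rangle>0\}$ and the reflection $\bar x=x-2\langle x,e\rangle e$. Let $\Phi(c)=\frac12\operatorname{arccosh}^2c$ and $x_u=(1-u)x+u\bar x$. Then

$$
k(x,y):=\tfrac12d^2(\bar x,y)-\tfrac12d^2(x,y)=2\langle x,e\rangle\langle y,e\rangle\int_0^1\Phi'(-\langle x_u,y\rangle)\,du . \tag{3.2}
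$$

This kernel is symmetric, odd under the reflection in each variable, and positive on $\Omega\times\Omega$.

**Step 1 (Radial symmetry).** Suppose that $\langle o,e\rangle>0$. Since $\Phi'(\cosh d)=d/\sinh d$, the function $\Phi'(c)$ decreases and $c\,\Phi'(c)$ increases. The triangle inequality gives $-\langle x_u,o\rangle\le-e^{r(y)}\langle x_u,y\rangle$. Hence (3.2) implies
$$
k(x,y)\le e^{r(y)}\frac{\langle y,e\rangle}{\langle o,e\rangle}\,k(x,o)\qquad(x,y\in\Omega).
$$
Since $r(y)\le r(\bar y)$ on $\Omega$, we obtain, for $x\in\Omega$,

$$
U(\bar x)-U(x)=\beta k(x,o)-\ell\int_\Omega k(x,y)\big(\rho(\bar y)-\rho(y)\big)\,dy\ge\big(\beta-\ell\,n(e)\big)k(x,o), \tag{3.3}
$$

where
$$
n(e)=\frac1{\langle o,e\rangle}\int_Me^{r(z)}\langle z,e\rangle_-\big(\rho(z)-\rho(\bar z)\big)_+\,dz .
$$
If $n(e)\le\beta/\ell$, then (3.3) gives $\rho(\bar x)\le\rho(x)$ on $\Omega$, and so $n(e)=0$. Thus $n$ takes no value in $(0,\beta/\ell]$.

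We have $\langle z,e\rangle_-\le\sinh r(z)$, because $\partial\Omega$ separates $o$ from any $z\notin\Omega$. By dominated convergence, $n$ is continuous and tends to $0$ as $\langle o,e\rangle\to\infty$. The set of admissible $e$ is connected, so $n\equiv0$. Letting $\langle o,e\rangle\to0$ and using both $e$ and $-e$, we find that $\rho$ is invariant under every reflection fixing $o$.

**Step 2 (Nonradial eigenfunctions).** Now let $\langle o,e\rangle=0$. On odd functions,
$$
\mathcal K_\mu h(x)=\ell\int_\Omega k(x,y)h(y)\,d\mu(y).
$$
The Killing field $\zeta(x)=\langle x,e\rangle o-\langle x,o\rangle e$ satisfies $\zeta r=\langle x,e\rangle/\sinh r$. Both $U$ and $V$ are radial and strictly convex, so $w=\zeta U$ and $\zeta V$ are odd and positive on $\Omega$.

Since $(\zeta_x+\zeta_y)W=0$ and $\operatorname{div}\zeta=0$, integration by parts gives $\zeta(W*\mu)=-W*(w\mu)$. That is,
$$
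\mathcal K_\mu w=w-\zeta V .
$$
If $h\neq0$ is odd and $\mathcal K_\mu h=\lambda h$, then positivity and symmetry of $k$ give
$$
|\lambda|\int_\Omega|h|\,w\,d\mu\le\int_\Omega|h|\,(w-\zeta V)\,d\mu ,
$$
so $|\lambda|<1$. By Step 1, $\mathcal K_\mu$ commutes with all reflections fixing $o$. An eigenfunction with $\lambda\ge1$ thus has zero odd part for each of them, and is radial.

**Step 3 (Radial eigenfunctions).** The law $\bar\mu$ of $r$ under $\mu$ is proportional to $e^{-\bar U}dr$ on $(0,\infty)$, where $\bar U=\bar V+\bar W*\bar\mu$ and
$$
\bar V(r)=\tfrac\beta2r^2-(m-1)\log\sinh r,\qquad\bar W(r,s)=\iint W(\exp_or\theta,\exp_os\theta')\,d\theta\,d\theta' .
$$
Here $d\theta$ is the uniform probability on the unit sphere. We have $\bar V''\ge\beta$. The kernel $\bar W$ is jointly convex, because the distance is convex on $M\times M$.

On radial functions, $\mathcal K_\mu$ is the operator of Definition 2.1 for $\bar W$ and $\bar\mu$. The proof of Proposition 3.3 now applies with ordinary Hessians in place of Levi forms and with $\alpha=h'/\bar U''$. Lemma 3.2 is replaced by the Brascamp–Lieb inequality $\operatorname{Var}_{\bar\mu}(f)\le\int f'^2/\bar U''\,d\bar\mu$ [BL]. Hence $|\lambda|<1$ for radial eigenfunctions too. ∎

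### 3.3. From stability to uniqueness

*Proof of Theorem 2.3.* **Step 1 (Products).** On $M_1\times M_2$, both potentials split as sums. An equilibrium is therefore a product $\mu_1\otimes\mu_2$ of equilibria. The range of $\mathcal K_\mu$ lies in $L_0^2(\mu_1)\oplus L_0^2(\mu_2)$, where it acts as $\mathcal K_{\mu_1}\oplus\mathcal K_{\mu_2}$. By Propositions 3.3 and 3.4, every equilibrium on $M\in\mathscr S$ is stable, at every interaction strength.

**Step 2 (Continuation).** Let $\mathcal B$ be the Banach space of continuous functions with finite norm $\sup|\psi|/(1+r)^{3/2}$. Put
$$
w(x,y)=\tfrac12\big(d^2(x,y)-r^2(x)-r^2(y)\big).
$$
Then $w(o,y)=0$ and $|\nabla_xw|\le r(y)$. For $\ell'\in[0,\ell]$ and $\psi\in\mathcal B$, let $\gamma$ be the probability measure proportional to $e^{-(\beta+\ell')r^2/2-\psi}\mathrm{Vol}$, and set
$$
\Gamma(\ell',\psi)=\ell'\int w(\cdot,y)\,d\gamma(y).
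$$
The map $\Gamma$ is $C^1$. Its fixed points correspond bijectively to the equilibria at interaction strength $\ell'$.

A family of uniformly Lipschitz functions vanishing at $o$ is precompact in $\mathcal B$. Integrating (2.3) against an equilibrium gives $\beta\int r^2d\mu\le m+\omega\int r\,d\mu$, whatever $\ell'$ is. The set of pairs $(\ell',\psi)$ with $\psi=\Gamma(\ell',\psi)$ is therefore compact.

At such a pair, the derivative
$$
D_\psi\Gamma\,\phi=-\ell'\int w(\cdot,y)\Big(\phi(y)-\int\phi\,d\mu\Big)d\mu(y)
$$
is a compact operator. If it fixes $\phi$, then $h=\phi-\int\phi\,d\mu$ satisfies $\mathcal K_\mu h=h$. Stability gives $h=0$, and then $\phi=0$. Thus $1-D_\psi\Gamma$ is invertible.

By compactness and the implicit function theorem, the number of fixed points is finite and locally constant in $\ell'$. It equals one at $\ell'=0$. ∎

### 3.4. A pinched surface with many equilibria

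We make the curvature slightly more negative in $q$ thin sectors. Entropy draws the particles into these sectors, and attraction makes it cheaper to fill only one of them.

*Proof of Theorem 2.7.* **Step 1 (The surface).** Let $\sigma=(a-1)/12$ and $\eta=e^{-a\sigma/\ell}$, where $\ell$ will be small in terms of $a$ and $q$. Choose smooth functions $\chi_1(r)$ and $\chi_2(\theta)$ with values in $[0,1]$ such that:

- $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$;
- $\chi_2$ is $2\pi/q$-periodic, equals $1$ on $[-\eta,\eta]$, and vanishes at distance at least $2\eta$ from $\frac{2\pi}q\mathbb Z$.

Equip the plane with the metric $dr^2+J^2d\theta^2$, where
$$
\partial_r^2J=\big(1+(a^2-1)\chi_1\chi_2\big)J,\qquad J(0,\theta)=0,\quad\partial_rJ(0,\theta)=1 .
$$
This metric is hyperbolic near the origin $o$, complete, and has curvature in $[-a^2,-1]$. The rotation $\Theta$ by $2\pi/q$ is an isometry.

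By Sturm comparison, $\sinh r\le J\le e^{ar}$ everywhere, and $J\ge e^{a(r-2)}$ for $r\ge2$ and $|\theta|\le\eta$. The circle of radius $r$ has length at most $2\pi e^r+4q\eta e^{ar}$.

**Step 2 (Filling one sector).** Let $R=a/(3\ell)$, and let $\nu$ be uniform on $\{R\le r\le R+1,\ |\theta|\le\eta\}$. This set has volume at least $2\eta e^{a(R-2)}$. Any two of its points can be joined by two radial segments and an arc of length at most $2$ at radius $\sigma/\ell$. Its diameter is therefore at most $2(R-\sigma/\ell)+4$. As $\ell\to0$,

$$
\ell\min\mathcal F\le-a\Big(\frac a3-\sigma\Big)+\frac{a^2}{18}+\Big(\frac a3-\sigma\Big)^2+o(1)=-\frac{a^2}6+\frac{a\sigma}3+\sigma^2+o(1). \tag{3.4}
$$

**Step 3 (Invariant measures).** Distances in $M$ are at least the hyperbolic distances in the same coordinates. For points at angular separation $\gamma$, this gives
$$
\cosh d(x,y)\ge\cosh\big(r(x)+r(y)\big)\sin^2(\gamma/2).
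$$
At most one of the $q$ rotates of $y$ makes an angle less than $\pi/q$ with $x$. All the others are at distance at least $r(x)+r(y)-C_q$ from $x$.

For $z\geq0$, we have $(z-C_q)_+^2\ge(1-1/q)z^2-qC_q^2$. With $\vartheta=1-2/q$, every $\Theta$-invariant $\nu$ thus satisfies
$$
\iint d^2\,d\nu\,d\nu\ge2\vartheta\int r^2d\nu+2\vartheta\Big(\int r\,d\nu\Big)^2-qC_q^2 .
$$
Use $z^2\ge\frac{2a}3z-\frac{a^2}9$ with $z=\ell\int r\,d\nu$, and put
$$
\Pi(u)=\frac{1+\vartheta}2u^2+\frac{\vartheta a}3u-\frac{\vartheta a^2}{18}.
$$
The Gibbs variational principle gives
$$
\ell\mathcal F(\nu)\ge-\ell\log\int_0^\infty e^{-\Pi(\ell r)/\ell}\big(2\pi e^r+4q\eta e^{ar}\big)\,dr-\tfrac14qC_q^2\ell^2 .
$$
By Laplace's method, the limit of the right side as $\ell\to0$ is at least
$$
\min_{u\in\mathbb R}\big(\Pi(u)-\max\{u,a(u-\sigma)\}\big).
$$
As $q\to\infty$, this minimum tends to
$$
-\frac{a^2}6+\min\Big\{\frac{(a-1)(a+3)}{12},\,a\sigma\Big\}=-\frac{a^2}6+a\sigma .
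$$
Since $a\sigma>a\sigma/3+\sigma^2$, comparison with (3.4) shows that no minimizer is $\Theta$-invariant once $q$ is large and then $\ell$ is small. As $q$ is prime, the $q$ rotates of any minimizer are distinct.

**Step 4 (The particle system).** Let $\mu_0$ be a minimizer, so that $\mu_t=\mu_0$ for all $t$. Choose $\varepsilon_0$ so that the closed $W_1$-balls of radius $\varepsilon_0$ about its rotates are disjoint. The measure $\pi_N$ is invariant under the diagonal action of $\Theta$. It therefore gives probability at most $1/q$ to $\{W_1(\widehat\mu^N,\mu_0)\le\varepsilon_0\}$.

For fixed $N$, (2.1) is a nonexplosive elliptic diffusion with invariant probability $\pi_N$. Its law converges to $\pi_N$ in total variation, and the claim follows. ∎

## 4. The particle system at large times

From now on $M\in\mathscr S$. We write $L=L_{\mu_*}$, $P_t=e^{tL}$, $\mathcal K=\mathcal K_{\mu_*}$ and $\langle\nu,f\rangle=\int f\,d\nu$. For a large constant $M_2$, let
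$$
\mathcal M=\Big\{\nu:\int r^2d\nu\le M_2\Big\},
$$
which is compact for $W_1$. Constants may depend on $M,\beta,\ell$ and $M_2$.

### 4.1. Preliminary results

**Lemma 4.1 (Moments).** *For large $M_2$, we have $S_t\mathcal M\subset\mathcal M$. Under the assumptions of Theorem 2.4, for small $\alpha>0$ and large $M_2$,*
$$
\sup_t\int e^{\alpha r^2}d\mu_t<\infty,\qquad\sup_t\mathbb P(\widehat\mu_t^N\notin\mathcal M)\le e^{-N}.
$$

*Proof.* By (2.3), $\frac d{dt}\int r^2d\mu_t\le C-\beta\int r^2d\mu_t$ along any solution. This gives the first claim.

Let $L^N$ be the generator of (2.1) and let $Z=\sum_ir^2(x_i)$. By (2.3) and the Cauchy–Schwarz inequality, $L^NZ\le CN-\beta Z$. Also $|\nabla Z|^2=4Z$. For $\alpha\le\min\{\alpha_0,\beta/8\}$,
$$
L^Ne^{\alpha Z}\le\alpha\big(CN-\tfrac\beta2Z\big)e^{\alpha Z}\le e^{C'N}-e^{\alpha Z}.
$$
Itô's formula, localized, gives $\sup_t\mathbb Ee^{\alpha Z_t}\le e^{C''N}$, and Markov's inequality applies. The same computation with $L_{\mu_t}r^2\le C-\beta r^2$ bounds $\int e^{\alpha r^2}d\mu_t$. ∎

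The next estimate is a standard consequence of reflection coupling [Cr, Eb].

**Lemma 4.2 (Gradient bounds).** *Let $\nu_t=S_t\nu_0$, and let $P_{s,t}$ be the transition operators of the diffusion with generator $L_{\nu_t}$. Then*

$$
\|\nabla P_{s,t}f\|_\infty\le Ce^{-c(t-s)}\min\big\{\|\nabla f\|_\infty,\ (t-s)^{-1/2}\|f\|_\infty\big\}. \tag{4.1}
$$

*Proof.* Couple two copies by reflection [Wa, Theorem 2.3.2]. Under the Ricci bound, the index term is at most $2\omega$. By (2.2), the distance $\rho$ between the copies satisfies, until they meet,
$$
d\rho\le2\sqrt2\,dB+(2\omega-\Lambda\rho)\,dt
$$
for a real Brownian motion $B$. Let $\phi(\rho)=\rho+C_0(1-e^{-b\rho})$ with $b=1+\omega$. For large $C_0$,
$$
4\phi''+(2\omega-\Lambda\rho)\phi'\le2\omega-\Lambda\rho-2C_0b^2e^{-b\rho}\le-\Lambda\rho/2\le-c\phi .
$$
Since $\phi$ is comparable to $\rho$, the first bound follows.

Comparison with a Brownian motion of constant drift shows that the copies have not met by time $\tau\le1$ with probability at most $C\rho_0\tau^{-1/2}$. This proves the second bound for $t-s\le1$. Composing with the first bound gives the general case. ∎

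For two solutions $\nu_t,\nu'_t$, Duhamel's formula reads

$$
\langle\nu'_t-\nu_t,f\rangle=\langle\nu'_s-\nu_s,P_{s,t}f\rangle-\int_s^t\big\langle\nu'_u,\nabla(U_{\nu'_u}-U_{\nu_u})\cdot\nabla P_{u,t}f\big\rangle\,du . \tag{4.2}
$$

By (4.1) and Gronwall's inequality, $S_t$ is Lipschitz for $W_1$. Taking $f$ bounded and one solution equal to $\mu_*$ also gives

$$
\|S_1\nu-\mu_*\|_{\mathrm{TV}}\le C\,W_1(\nu,\mu_*). \tag{4.3}
$$

**Lemma 4.3 (Global attraction).** *As $t\to\infty$, $\sup_{\nu\in\mathcal M}W_1(S_t\nu,\mu_*)\to0$.*

This follows from uniqueness of the equilibrium and dissipation of $\mathcal F$; see Appendix A.

### 4.2. The linearized equation

Fix $\nu_0\in\mathcal M$. Set $\nu_s=S_s\nu_0$ and $b_s=\nabla(U_{\nu_s}-U_{\mu_*})$, which is uniformly bounded. Define
$$
\mathcal R_\nu f(y)=\int\nabla f(x)\cdot\big(\nabla_xW(x,y)-\nabla_xW(x,o)\big)\,d\nu(x).
$$
By (2.2), for signed $\nu$ as well,

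$$
\|\nabla\mathcal R_\nu f\|_\infty\le\ell\int|\nabla f|\,d|\nu| . \tag{4.4}
$$

For Lipschitz $f$, let $f_s=Q_{s,t}f$ solve $\partial_sf_s+L_{\nu_s}f_s=\mathcal R_{\nu_s}f_s$ with $f_t=f$, in the mild form

$$
f_s=P_{t-s}f-\int_s^tP_{u-s}\big(b_u\cdot\nabla f_u+\mathcal R_{\nu_u}f_u\big)\,du . \tag{4.5}
$$

**Lemma 4.4 (Linear stability).** *There are $C,c_0>0$ such that, for all $\nu_0\in\mathcal M$ and $0\le s<t$,*

$$
\|\nabla Q_{s,t}f\|_\infty\le Ce^{-c_0(t-s)}\min\big\{\|\nabla f\|_\infty,\ (t-s)^{-1/2}\|f\|_\infty\big\}. \tag{4.6}
$$

*Moreover, $W_1(\nu_t,\mu_*)\le Ce^{-c_0t}W_1(\nu_0,\mu_*)$.*

*Proof.* **Step 1 (Bounded intervals).** In (4.5), apply the second bound of (4.1) to $b_u\cdot\nabla f_u$ and the first to $\mathcal R_{\nu_u}f_u$. This gives a Volterra inequality for $\|\nabla f_s\|_\infty$ with the locally integrable kernel $C(1+(u-s)^{-1/2})$. Picard iteration yields a unique solution, and (4.6) on intervals of bounded length. On such intervals, $Q_{s,t}$ depends continuously, as an operator for the Lipschitz seminorm, on $b$ in the supremum norm and on $\nu$ in total variation.

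**Step 2 (At equilibrium).** If $\nu_s\equiv\mu_*$, then $Q_{s,t}=e^{(t-s)(L-\mathcal R_{\mu_*})}$. We view this semigroup on $H^1(\mu_*)/\mathbb R$ with the norm $\|\nabla f\|_2$. There $\mathcal R_{\mu_*}$ is bounded, by (4.4).

Integration by parts gives $\mathcal R_{\mu_*}f=\mathcal KLf$ modulo constants. For $f$ in the domain of the generator,
$$
\int\nabla(Lf-\mathcal R_{\mu_*}f)\cdot\nabla f\,d\mu_*=-\int Lf\,(1-\mathcal K)Lf\,d\mu_*\le-c\|Lf\|_2^2\le-c'\|\nabla f\|_2^2 .
$$
Here we used stability of $\mu_*$ and its Poincaré inequality (Appendix A, Step 1). Thus $\|\nabla f_s\|_2$ decays exponentially in $t-s$. By (4.4), so does $\|\nabla\mathcal R_{\mu_*}f_s\|_\infty$. By (4.5) and (4.1), so does $\|\nabla f_s\|_\infty$.

**Step 3 (General solutions).** Choose $t_0$ so that the stationary propagator over time $t_0$ multiplies Lipschitz constants by at most $1/4$. By Lemma 4.3, (4.3) and Step 1, $Q_{s,s+t_0}$ multiplies them by at most $1/2$ for all large $s$, uniformly in $\nu_0\in\mathcal M$. Composition gives (4.6).

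The same proof applies if the term $b_u\cdot\nabla f_u$ is removed from (4.5). For the resulting solution,
$$
\frac d{ds}\langle\nu_s-\mu_*,f_s\rangle=\langle\nu_s-\mu_*,\mathcal R_{\nu_s}f_s\rangle-\langle\nu_s,b_s\cdot\nabla f_s\rangle=0 .
$$
Kantorovich duality gives the last claim. ∎

We need two further properties of $f_s=Q_{s,t}f$ for $1$-Lipschitz $f$. By (2.2) and Laplacian comparison, $L\,d^2(x,\cdot)\le C(1+r(x))^2$. Hence (4.5) gives

$$
|f_s-f|\le C\sqrt{t-s}\,(1+r)\qquad(t-s\le1). \tag{4.7}
$$

Also, $\partial_sf_s+Lf_s$ is bounded on compact sets by a multiple of $e^{-c_0(t-s)}$. Interior parabolic estimates give $W^{2,1}_{p,\mathrm{loc}}$ regularity for $s<t$ and all $p<\infty$, so the Itô–Krylov formula applies to $f_s$. They also show that, for each $\theta>0$,

$$
\text{the fields }e^{c_0(t-s)}\nabla f_s\text{ with }t-s\ge\theta\text{ are locally equicontinuous,} \tag{4.8}
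$$

uniformly in $f,s,t$ and $\nu_0$.

### 4.3. Concentration

**Proposition 4.5 (Tracking a solution).** *There are $B\geq 1$ and $C,c,\delta>0$ with the following property. Let $\nu_0\in\mathcal M$, $\nu_t=S_t\nu_0$ and $0<\varepsilon\le\delta$. Let $R\ge2$ satisfy $\sup_t\int_{r>R}r\,d\nu_t\le\varepsilon$. Start (2.1) from deterministic positions with $D_0:=W_1(\widehat\mu_0^N,\nu_0)\le\delta$, and assume*

$$
N\ge e^{CR}\varepsilon^{-m}\log^6(1/\varepsilon). \tag{4.9}
$$

*Then, for each $T\geq0$, with probability at least $1-(1+T)e^{-cN\varepsilon^2}$,*
$$
W_1(\widehat\mu^N_t,\nu_t)\le B(e^{-ct}D_0+\varepsilon)\qquad\text{for all }t\le T .
$$

*Proof.* Write $\xi_s=\widehat\mu^N_s-\nu_s$, $D_s=W_1(\widehat\mu_s^N,\nu_s)$ and $F_s=\nabla(W*\xi_s)$.

**Step 1 (Decomposition).** Let $f$ be $1$-Lipschitz and $f_s=Q_{s,t}f$. Since $\langle\xi_s,\mathcal R_{\nu_s}f_s\rangle=\langle\nu_s,F_s\cdot\nabla f_s\rangle$, Itô's formula gives, for $u<t$,

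$$
\langle\xi_u,f_u\rangle=\langle\xi_0,f_0\rangle+\mathsf M^t_u(f)-\int_0^u\langle\xi_s,F_s\cdot\nabla f_s\rangle\,ds . \tag{4.10}
$$

The martingale $\mathsf M^t(f)$ is linear in $f$, and its bracket is at most $\frac2N\int_0^t\|\nabla f_s\|_\infty^2ds$.

The last integrand is bounded by $Ce^{-c_0(t-s)}D_s$. Moreover, for each $\theta>0$ there is $\delta_\theta\in(0,1)$ such that

$$
|\langle\xi_s,F_s\cdot\nabla f_s\rangle|\le\theta e^{-c_0(t-s)}D_s\qquad\text{if }t-s\ge\theta\text{ and }D_s\le\delta_\theta . \tag{4.11}
$$

Indeed, by (2.2), (2.5) and (4.8), the functions $e^{c_0(t-s)}D_s^{-1}F_s\cdot\nabla f_s$ are uniformly bounded and locally equicontinuous. Couple $\widehat\mu^N_s$ and $\nu_s$ optimally. Outside probability $M_2/R'^2+\sqrt{D_s}$, the two points lie in $B(o,R'+1)$ and within $\sqrt{D_s}$ of each other. Taking $R'$ large and then $\delta_\theta$ small gives (4.11).

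**Step 2 (Chaining).** Let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, take a $2^{-j}$-net $\Sigma_j$ of the closed ball $B(o,R)$. By Bishop–Gromov, we can arrange $|\Sigma_j|\le e^{CR}2^{jm}$. For $1$-Lipschitz $f$ with $f(o)=0$, put
$$
f^j=\min_{z\in\Sigma_j}\big(2^{-j}\lceil2^jf(z)\rceil+d(\cdot,z)\big),\qquad f^\infty=\min_{z\in B(o,R)}\big(f(z)+d(\cdot,z)\big).
$$
These functions are $1$-Lipschitz, and $f^\infty\le f^j\le f^\infty+3\cdot2^{-j}$. Also $f\le f^\infty\le r$, with $f^\infty=f$ on the ball. Therefore

$$
\langle\xi_u,f\rangle\le\langle\xi_u,f^J\rangle+5\varepsilon\qquad\text{for all }u . \tag{4.12}
$$

Write $f^J=\sum_{j\le J}\psi^j$, with $\psi^0=f^0$ and $\psi^j=f^j-f^{j-1}$. As $f$ varies, $\psi^j$ ranges over at most $\exp(e^{CR}2^{jm}(j+1))$ functions. Each is $2$-Lipschitz, and $\|\psi^j\|_\infty\le6\cdot2^{-j}$ for $j\ge1$.

By (4.6), the bracket of $\mathsf M^t(\psi^j)$ is at most
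$$
\frac CN\int_0^\infty e^{-2c_0\tau}\min\{1,4^{-j}/\tau\}\,d\tau\le\frac{C4^{-j}(j+1)}N .
$$
The exponential martingale inequality gives
$$
\mathbb P\Big(\sup_u\mathsf M^t_u(\psi^j)>\frac\varepsilon{(j+1)^2}\Big)\le\exp\Big(-\frac{cN\varepsilon^24^j}{(j+1)^5}\Big).
$$
If the constant in (4.9) is large, half of this exponent absorbs the number of functions $\psi^j$. Now take a union bound over $j\le J$ and over $t\in\varepsilon^2\mathbb N$ with $t\le T+\varepsilon^2$. Since (4.9) gives $N\varepsilon^2\ge e^C\log^6(1/\varepsilon)$, the factor $(J+1)\varepsilon^{-2}$ is absorbed too. Outside probability $(1+T)e^{-cN\varepsilon^2}$,

$$
\mathsf M^t_u(f^J)\le2\varepsilon\qquad\text{for all such }f,t\text{ and all }u<t . \tag{4.13}
$$

**Step 3 (Bootstrap).** Work on the event (4.13). Set $E(u)=B(e^{-c_0u/2}D_0+\varepsilon)$ and assume $2B\delta\le\delta_\theta$. Suppose that $D_u$ first reaches $E(u)$ at a time $\tau\le T$. Choose $f$ as in Step 2 with $D_\tau=\langle\xi_\tau,f\rangle$, and let $t$ be the first grid time after $\tau$.

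Since $D_\tau\le1$, the first moment of $\widehat\mu^N_\tau$ is bounded. Thus (4.12) and (4.7) give
$$
D_\tau\le\langle\xi_\tau,Q_{\tau,t}f^J\rangle+C\varepsilon .
$$
Apply (4.10) to $f^J$. For $s\le\tau$, we have $D_s\le e^{c_0(\tau-s)/2}E(\tau)$. We use (4.11) for $s\le t-\theta$ and the bound preceding it for the remaining $s$. This yields
$$
E(\tau)\le C_1(e^{-c_0\tau}D_0+\varepsilon)+C_1\theta E(\tau),
$$
with $C_1\ge1$ independent of $B$ and $\theta$. Choosing $B=4C_1$, $\theta=1/(2C_1)$ and then $\delta=\delta_\theta/(2B)$ gives a contradiction. ∎

*Proof of Theorem 2.4.* Choose $M_2$ so that $\mu_0\in\mathcal M$ and Lemma 4.1 holds. Exponential convergence is part of Lemma 4.4.

After changing constants, it suffices to prove (2.6) for $\varepsilon\le\delta$ with threshold $2B\varepsilon$. For the solutions $(\mu_{s'+t})_{t\ge0}$, Lemma 4.1 allows $R=C\sqrt{\log(1/\varepsilon)}$, uniformly in $s'$. Then $N\ge N_0\varepsilon^{-m'}$ implies (4.9).

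Let $s_1=c^{-1}\log(1/\varepsilon)$, with $c$ from Proposition 4.5. Fix $t_1$ such that $W_1(S_t\nu,\mu_*)\le\delta/3$ for all $t\ge t_1$ and $\nu\in\mathcal M$.

**Case 1: $s\le s_1+t_1$.** For independent samples, [J, Corollary 2.13] with $p=1$ and $n=m'$ gives
$$
\mathbb P\big(W_1(\widehat\mu_0^N,\mu_0)>\varepsilon\big)\le\exp\big(-cN(\varepsilon-CN^{-1/m'})_+^2\big).
$$
Outside this event, apply Proposition 4.5 on $[0,s+T]$, conditionally on the initial positions.

**Case 2: $s>s_1+t_1$.** Put $s'=s-s_1$. Outside probability $e^{-N}$, the measure $\widehat\mu^N_{s'-t_1}$ belongs to $\mathcal M$. Apply Proposition 4.5 conditionally, with this measure as $\nu_0$, with $D_0=0$, and with the fixed parameters $\varepsilon_1=\delta/(3B)$ and $R=M_2/\varepsilon_1$. By the choice of $t_1$,
$$
W_1(\widehat\mu^N_{s'},\mu_{s'})\le\delta
$$
outside probability $Ce^{-cN}$. Apply the proposition again from time $s'$, with $\nu_0=\mu_{s'}$ and horizon $s_1+T$. By the choice of $s_1$, it gives $W_1(\widehat\mu^N_t,\mu_t)\le2B\varepsilon$ on $[s,s+T]$.

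In both cases the exceptional probability is at most $C(1+s_1+T)e^{-cN\varepsilon^2}$. The term $s_1$ is absorbed by the exponential, since $N\varepsilon^2\ge N_0\varepsilon^{-(m'-2)}$ and $m'>2$. ∎

## Appendix A. Global attraction

*Proof of Lemma 4.3.* **Step 1 (Compact embedding).** Norms are taken with respect to $\mu_*$. Multiplying (2.3) by $u^2$ and integrating by parts gives $\int r^2u^2d\mu_*\le C\|u\|_{H^1}^2$. With Rellich's theorem, this shows that $H^1(\mu_*)$ embeds compactly in $L^2(\mu_*)$. Hence $\mu_*$ satisfies a Poincaré inequality, and for every $\eta>0$,

$$
\|u\|_2^2\le\eta\|\nabla u\|_2^2+C_\eta\|u\|_1^2 . \tag{A.1}
$$

**Step 2 (Entire solutions).** The sets $S_t\mathcal M$ are compact and decreasing, so it suffices to show that their intersection $\mathcal A$ is $\{\mu_*\}$. By compactness and continuity, $S_1\mathcal A=\mathcal A$. Each $\nu_0\in\mathcal A$ therefore lies on a solution $(\nu_t)_{t\in\mathbb R}$ contained in $\mathcal M$.

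The field $b_t=\nabla(U_{\nu_t}-U_{\mu_*})$ is bounded. For initial data in $L^2$, the equation

$$
\frac d{dt}\int uf\,d\mu_*=-\int(\nabla u+ub_t)\cdot\nabla f\,d\mu_*\qquad(f\in H^1) \tag{A.2}
$$

thus has a unique variational solution in $C(L^2)\cap L^2_{\mathrm{loc}}(H^1)$. This solution gives the density of the diffusion with generator $L_{\nu_t}=L-b_t\cdot\nabla$. Indeed, both satisfy Duhamel's formula with respect to $P_t$, whose solution is unique in total variation by (4.1).

For a probability density, (A.1) gives
$$
\frac d{dt}\|u\|_2^2\le-\|\nabla u\|_2^2+\|b_t\|_\infty^2\|u\|_2^2\le C-\|u\|_2^2 .
$$
So the densities of $\mu_*P_{s,t}$ are bounded in $L^2$, uniformly in $s\le t$. By (4.1), $W_1(\mu_*P_{s,t},\nu_t)\to0$ as $s\to-\infty$. Therefore $\nu_t=u_t\mu_*$, where $u_t$ is bounded in $L^2$ and solves (A.2).

**Step 3 (Dissipation).** Since $\mu_*$ is an equilibrium,
$$
\mathcal F(\nu_t)-\mathcal F(\mu_*)=\int u_t\log u_t\,d\mu_*-\frac12\int(u_t-1)\,\mathcal K(u_t-1)\,d\mu_* ,
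$$
which is bounded. Test (A.2) with $\log(u_t+\eta)$ and with $\mathcal K(u_t-1)$, whose gradient is $-b_t$. Letting $\eta\to0$ gives
$$
\mathcal F(\nu_s)-\mathcal F(\nu_t)=\int_s^t\big\|2\nabla\sqrt{u_\tau}+\sqrt{u_\tau}\,b_\tau\big\|_2^2\,d\tau .
$$
The integrand tends to zero along some sequence $t_n\to-\infty$. Then $\sqrt{u_{t_n}}$ is bounded in $H^1$, and a subsequence converges in $L^2$ and weakly in $H^1$ to some $\sqrt u$. The measure $\nu=u\mu_*$ satisfies
$$
2\nabla\sqrt u+\sqrt u\,\nabla(U_\nu-U_{\mu_*})=0 .
$$
It is therefore an equilibrium, and $u=1$ by Theorem 2.3.

Since $u_{t_n}$ is bounded in $L^2$, we have $\mathcal F(\nu_{t_n})\to\mathcal F(\mu_*)$. Monotonicity gives $\mathcal F(\nu_0)\le\mathcal F(\mu_*)$. Every minimizer is an equilibrium, so $\mu_*$ is the only minimizer, and $\nu_0=\mu_*$. ∎
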